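\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ins}{\operatorname{Ins}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Borda Count Minimizes Prediction Instability\\ in Ensembles with Many Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arrow's theorem implies that an ensemble must sometimes change its verdict on two labels although none of its models has done so. We determine how often this must happen when there are many labels, and which aggregator makes it rarest. For independent models, the probability of such a reversal is asymptotically at least an explicit constant times the variance of the verdict that no small committee of models can explain. This holds for every transitive aggregator, with no symmetry or influence assumption. When the models favor no label in advance, the sharp constant is $\arccos(2/3)/\pi\approx 26.8\%$. Among aggregators that no small committee can predict, the weighted Borda counts attain it and are asymptotically the only ones that do. With $k$ labels and many models, the best symmetric aggregator improves on this constant by exactly the order $k^{-2/3}$. In the language of social choice, we find the least possible rate of violating independence of irrelevant alternatives when there are many alternatives, and show that it characterizes Borda's rule.
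\end{abstract}

\section{Introduction}
\noindent An ensemble is easiest to explain when each of its decisions can be traced to the opinions of its models. Kedziora \cite{ked} showed, by adapting Arrow's theorem \cite{arrow}, that this cannot always be arranged. If an aggregator is transitive, respects unanimity, and does not simply follow one model, then it violates \emph{model choice reversal}: its verdict on some two labels can change while every model orders those labels as before. That theorem does not distinguish between aggregators, since all of them fail. Kedziora closes by asking what happens as the number of models grows, and conjectures that the Borda count then satisfies a slightly weakened form of the axiom.

To see what is at stake, consider the three models in Table \ref{tab:ex}. The Borda count gives a label one point for each label that a model ranks below it.

\begin{table}[htbp]
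\caption{}\label{tab:ex}
\centering
\begin{tabular}{cccccc}
Input & model 1 & model 2 & model 3 & points for $A$ & points for $B$\\
\hline\hline
1 & $ABCD$ & $ABCD$ & $BACD$ & 8 & 7\\
2 & $ABCD$ & $ABCD$ & $BCDA$ & 6 & 7
\end{tabular}
\end{table}

\noindent The verdict on $A$ versus $B$ is reversed, and no model has changed its opinion on that pair. A designer who must accept some reversals of this kind will want to know how common they are, and whether a better aggregator, perhaps a learned one, could make them rare.

In this paper we answer both questions for ensembles with many labels. We prove that instability is at least proportional to the extent to which the verdicts depend on many models at once. When the models favor no label in advance, the best constant of proportionality is
\[
\alpha=\frac{\arccos(2/3)}{\pi}=0.2677\ldots
\]
The Borda count attains this constant and is, up to weighting the models, essentially the only fully collective aggregator that does. The conjecture in \cite{ked} does not specify its weakening. If it is read as saying that violations become rare, then it fails for every such aggregator. It does, however, name the right rule.

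After a review of earlier work, the second section defines instability and information use. The third states the tradeoff between them and the characterization of the Borda count. The fourth draws consequences for common ensembles, and the fifth determines how much can be gained when the number of labels is finite.

\subsection{Related Work}
\noindent For models without ties, model choice reversal is Arrow's independence of irrelevant alternatives (IIA). The quantitative Arrow theorems of Kalai \cite{kalai}, Mossel \cite{mossel12} and Keller \cite{keller} impose IIA and bound the probability of an intransitive outcome. Filmus \cite{filmus} proves a theorem of this type for classification aggregation. Sharp constants are known among neutral low-influence IIA rules: majority minimizes the probability of a cycle on three alternatives \cite{moo} and maximizes the probability of a Condorcet winner \cite{im}.

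Ensembles make the opposite choice, since they keep transitivity and give up IIA. Our measure of the resulting failure is the analogue for rankings of the ``dependence on irrelevant alternatives'' of Friedgut, Kalai, Keller and Nisan \cite{fkkn}. Rounding a symmetric aggregator to an IIA rule, in the spirit of their paper, and applying \cite{kalai,moo} to triples of labels gives a lower bound of about $2.9\%$, one third of the Condorcet paradox probability. To our knowledge neither the sharp constant nor the optimal rule was known.

There are several earlier arguments for the Borda count. Gehrlein and Fishburn \cite{gf} studied its robustness to the removal of alternatives within the family of positional rules. Dougherty and Heckelman \cite{dh} simulated violations of Arrow's conditions for particular rules. Maskin \cite{maskin} characterizes it using a modified IIA axiom that it satisfies exactly. Heilman \cite{heilman} conjectures that its winner is the most stable under random corruption of votes, among low-influence rules that reject Condorcet losers. We retain the original IIA axiom and optimize over all transitive aggregators.

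Our tools are Borell's inequality \cite{borell}, its robust form due to Mossel and Neeman \cite{mn}, and the smoothing and invariance arguments of \cite{moo,mossel10}. We also use the principle that a ranking cannot fit independent pairwise noise. It goes back to Spencer \cite{spencer} and de la Vega \cite{dlv}, and the local form we need follows the entropy argument of Mao, Weed and Rigollet \cite{mwr}.

\section{Framework}
\noindent Let $Y$ be a set of $k\geq3$ labels. Each of $m$ models produces a random score vector $z_j\in\R^Y$. We assume that $z_1,\ldots,z_m$ are independent and almost surely have no ties. The trees of a random forest, for example, are independent given the training data and the input. The \emph{opinion} of model $j$ on labels $a,b$ is $x_j^{ab}=\sgn(z_{j,a}-z_{j,b})$. We write $x^{ab}$ for the vector of all $m$ opinions and $x_J^{ab}$ for those of a committee $J\subseteq[m]=\{1,\ldots,m\}$. The symbol $\avg$ denotes an average over pairs of labels, and $C$ denotes an absolute constant that may change from line to line.

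\subsection{Aggregators}
\begin{definition}
An \textbf{aggregator} $F$ is a measurable map from the scores, and possibly an independent random seed, to a complete and transitive relation on $Y$. Its \textbf{verdict} $F_{ab}$ is $1$, $0$ or $-1$ according as $a$ is above, tied with, or below $b$.
\end{definition}
\noindent This covers the insertion/deletion consistent aggregators of \cite{ked}. The aggregator may use the numerical scores as well as their order. We call $F$ \emph{unanimous} if $F_{ab}=1$ whenever all models prefer $a$ to $b$, and \emph{anonymous} if permuting the models does not change the law of its output. It is \emph{symmetric} if it is anonymous, has no ties, and commutes in law with relabeling.

Let $R_{j,a}$ be the number of labels that model $j$ scores below $a$. For a unit vector $w\in\R^m$ the \emph{weighted Borda count} is
\[
B^w_{ab}=\sgn\sum_j w_j(R_{j,a}-R_{j,b}).
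\]
Equal positive weights give the ordinary Borda count.

\subsection{Aggregator Properties}
\noindent To measure violations of model choice reversal, we hold every opinion on one pair fixed and draw everything else again.

\begin{definition}
Let $F'_{ab}$ be a conditionally independent copy of $F_{ab}$ given $x^{ab}$. The \textbf{instability} of $F$ is
\[
\Ins(F)=\avg\Ins_{ab}(F),\qquad \Ins_{ab}(F)=\Pr(F_{ab}\neq F'_{ab}).
\]
\end{definition}
\noindent Copying one model has zero instability, and so does ignoring all of them. We therefore also need to measure how much the aggregator relies on the ensemble as a whole.

\begin{definition}
The \textbf{collective variance} of $F$ at committee size $r$ is
\[
V_r(F)=\avg V_r^{ab}(F),\qquad V_r^{ab}(F)=\min_{|J|\leq r}\E\Var(F_{ab}\mid x_J^{ab}).
\]
Say that a sequence of aggregators is \textbf{collective} if $V_r\to1$ for every fixed $r$.
\end{definition}
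\noindent Thus $V_r\in[0,1]$ is the mean squared error in predicting a verdict from the best $r$ opinions on that pair. If the models are identically distributed and $F$ is anonymous, then
\begin{equation}\label{eq:anon}
V_r(F)\geq V_0(F)-r/m.
\end{equation}
Indeed, the variance explained by $J$ is the sum of the squared Fourier coefficients of $\E[F_{ab}\mid x^{ab}]$ on the nonempty subsets of $J$. This sum depends only on $|J|$, and a given nonempty set lies in a random $J$ with probability at most $|J|/m$.

\subsection{Model Properties}
\noindent Models that always agree create no instability \cite{ked}, so a lower bound must assume some diversity.

\begin{definition}
Say that the models are \textbf{$(\ell,p,\lambda)$-diffuse} if, for each $j$:
\begin{enumerate}
\item every ordering of every set of $\ell$ labels has probability at least $p$;
\item the correlation matrix of the $\binom k2$ opinions $(x_j^{ab})_{a<b}$ has all eigenvalues at least $\lambda$.
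\end{enumerate}
Say that they are \textbf{impartial} if the $z_j$ have a common law that is invariant under relabeling.
\end{definition}
\noindent Impartial models have uniformly random rankings, which is the impartial culture of social choice. Their opinions $x_j^{ab}$ and $x_j^{ac}$ have correlation $1/3$, and opinions on disjoint pairs are independent. As is well known, these are the correlations of
\begin{equation}\label{eq:gauss}
X^{ab}=(\zeta_a-\zeta_b+W^{ab})/\sqrt3,
\end{equation}
where the $\zeta_a$ and the $W^{ab}=-W^{ba}$, $a<b$, are independent standard Gaussians. Impartial models are therefore $(\ell,1/\ell!,1/3)$-diffuse for every $\ell\leq k$.

\section{A Sharp Information--Instability Theorem}
\noindent We first sketch why the constant $\alpha$ appears and then state the results. All proofs are given in full in the appendix.

Consider the margin by which many impartial models prefer $a$ to $b$. By (\ref{eq:gauss}), two thirds of its variance comes from terms attached to single labels. The other third is noise belonging to the pair alone. A stable verdict would have to follow both parts. But there are about $k^2/2$ noise terms, and a ranking carries only about $k\log k$ bits, so a transitive aggregator must ignore nearly all of them.

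To make this precise, identify a strict ranking $\sigma$ of $\ell$ labels with its vector of $\binom\ell2$ verdicts. Let $K(\sigma,\sigma')$ be the number of pairs on which two rankings disagree.

\begin{lemma}\label{lem:noise}
Let $D=(D_e)$ be indexed by the pairs of $\ell$ labels, with independent mean-zero entries satisfying $|D_e|\leq2$. Let $\sigma_0$ be a fixed ranking and $\sigma$ a random ranking that may depend on $D$. Then
\[
\E\ip{\sigma}{D}\leq C\sqrt{\ell\,(\ell+\E K(\sigma,\sigma_0))}.
\]
\end{lemma}

Once the verdict ignores the pair noise, fixing the opinions and redrawing the rest acts on it like Gaussian noise of correlation $2/3$. Borell's inequality says that half-spaces withstand such noise best. We need a version that also penalizes indecision, because this controls the distance in Lemma \ref{lem:noise}. For a function $f$ on $\R^n$ write $S_\rho(f)=\E f(y)f(y')$, where $y,y'$ are standard Gaussian vectors with cross-covariance $\rho I$.

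\begin{lemma}\label{lem:borell}
Let $0<\rho<1$ and $\beta=2\arccos(\rho)/\pi$. Every measurable $f:\R^n\to[-1,1]$ satisfies
\[
\Delta(f):=1-S_\rho(f)-\beta\big(1-(\E f)^2\big)\ \geq\ \frac{\rho}{2\pi}\,(1-\E f^2)^2.
\]
\end{lemma}

A general aggregator need not be a function of margins, and a few models may have great influence on it. The proof keeps those few models as they are and replaces all the others by Gaussians. The result is the following.

\begin{theorem}[Information--Instability Tradeoff]\label{thm:main}
For every $\ell\geq3$ and $p>0$ there is an integer $r=r(\ell,p)$ with the following property. For all $m$, all $k\geq\ell$, all $\lambda\in(0,1/2]$ and all $(\ell,p,\lambda)$-diffuse models, every aggregator satisfies
\begin{equation}\label{eq:main}
\Ins(F)\ \geq\ \frac{\arccos(1-\lambda)}{\pi}\,V_r(F)-C\ell^{-2/3}.
\end{equation}
For impartial models the coefficient is $\alpha$, and the tradeoff is sharp at every point. That is, for each $v\in[0,1]$ there is a sequence of unanimous aggregators with $k\to\infty$ such that $V_s\to v$ for every fixed $s$ and $\Ins\to\alpha v$.
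\end{theorem}

Near equality forces the verdict on each pair to resemble a half-space. Transitivity then forces these half-spaces to use the same weights, and this identifies the aggregator.

\begin{theorem}[Optimality of the Borda Count]\label{thm:borda}
Consider impartial models and a collective sequence of aggregators with $k\to\infty$. Then:
\begin{enumerate}
\item $\liminf\Ins(F)\geq\alpha$.
\item $\Ins(F)\to\alpha$ if and only if there are unit vectors $w$ with $\max_j|w_j|\to0$ and $\avg\Pr(F_{ab}\neq B^w_{ab})\to0$.
\item For anonymous aggregators, $B^w$ in part 2) can be taken to be the ordinary Borda count or its reverse.
\end{enumerate}
\end{theorem}
\noindent By (\ref{eq:anon}), this applies to all symmetric aggregators as $m,k\to\infty$, at any relative rate.

\section{Implications and Discussion}
\subsection{Common voting procedures pay more than necessary}
\noindent Suppose that the models are impartial and that the aggregator adds up points assigned by each model, treating labels alike. Let $A$ be the difference between the points that model 1 gives to $a$ and to $b$, with $0<\E A^2<\infty$. Two copies of $A$ that share the opinion $x_1^{ab}$ have correlation $\varrho=(\E Ax_1^{ab})^2/\E A^2$. By Sheppard's formula, centered Gaussians with correlation $\varrho$ differ in sign with probability $\arccos(\varrho)/\pi$. The central limit theorem therefore gives Table \ref{tab:rates}.

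\begin{table}[htbp]
\caption{Instability as $m\to\infty$}\label{tab:rates}
\centering
\begin{tabular}{lccc}
Aggregator & $\varrho$ & $k=10$ & $k\to\infty$\\
\hline\hline
Hard voting & $2/k$ & $43.6\%$ & $50\%$\\
Soft voting, scores uniform on the simplex & $(k+1)/(2k)$ & $31.5\%$ & $33.3\%$\\
Soft voting, independent Gaussian scores & $2/\pi$ & $28.0\%$ & $28.0\%$\\
Borda count & $2(k+1)/(3k)$ & $23.8\%$ & $26.8\%$
\end{tabular}
\end{table}

\noindent These entries are elementary. Theorem \ref{thm:borda} adds that no collective aggregator, including a stacked model of any complexity, has a smaller limit than the last one.

\subsection{Informative models do not remove the tradeoff}
\noindent Inequality (\ref{eq:main}) allows the models to differ and to favor some labels. Suppose that model $j$ scores the labels independently, and that the law of each of its scores is at least $\kappa\nu_j$ for some atomless probability law $\nu_j$ and a fixed $\kappa>0$. Unit-variance Gaussian scores with means in a bounded interval are an example. Every ordering of $\ell$ labels then has probability at least $\kappa^\ell/\ell!$.

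To bound the eigenvalues, subtract from $x_j^{ab}$ its projection on sums of a function of $z_{j,a}$ and a function of $z_{j,b}$. The residuals are orthogonal to each other and to all functions of a single score. Under $\nu_j\otimes\nu_j$ the residual has variance $1/3$, so here it has variance at least $\kappa^2/3$. Since opinions have variance at most one, we obtain:

\begin{corollary}
For these models (\ref{eq:main}) holds with $p=\kappa^\ell/\ell!$ and $\lambda=\kappa^2/3$.
\end{corollary}

\subsection{Fixing the opinions removes less than half of the churn}
\noindent For an aggregator without ties, $V_0/2$ is the probability that two independently drawn ensembles disagree on a random pair. Call this the \emph{churn}. For identically distributed diffuse models and an anonymous aggregator, (\ref{eq:anon}) and (\ref{eq:main}) give
\[
\Ins(F)\geq\frac{2\arccos(1-\lambda)}{\pi}\cdot\text{churn}-\frac rm-C\ell^{-2/3}.
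\]
For weak learners, meaning $\kappa$ close to one, the factor is close to $2\alpha\approx0.535$. With many labels and models, more than half of the churn thus survives when every model is required to repeat its opinion.

\section{Limitations on the Optimality of the Borda Count}
\noindent With finitely many labels a ranking can follow a little of the pair noise, by rearranging labels that are nearly tied. We now show that the error term in Theorem \ref{thm:main} is exactly the order of this effect.

Let $\Phi$ be the standard normal distribution function, $\psi(t)=2\Phi(\sqrt2\,t)-1$, and $M^{ab}=m^{-1/2}\sum_jx_j^{ab}$.

\begin{definition}
The \textbf{damped Kemeny aggregator} returns a strict ranking $\sigma$ chosen uniformly among the maximizers of $\sum_{a<b}\sigma_{ab}\,\psi(M^{ab})$.
\end{definition}
\noindent Kemeny's classical rule is obtained by replacing $\psi$ with the identity.

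\begin{theorem}\label{thm:rate}
Let $\alpha_{k,m}$ be the infimum of the instability over symmetric aggregators of $m$ impartial models on $k$ labels. There are absolute constants $c_0,C>0$ such that for every $k\geq3$,
\[
\alpha-Ck^{-2/3}\leq\liminf_{m\to\infty}\alpha_{k,m}\leq\limsup_{m\to\infty}\alpha_{k,m}\leq\alpha-c_0k^{-2/3}.
\]
For all large $k$ the damped Kemeny aggregator, which is unanimous, satisfies the upper bound.
\end{theorem}
\noindent By Table \ref{tab:rates} the Borda count has limiting instability $\alpha-\Theta(1/k)$. It is therefore optimal to first order but not to second order.

\section{Conclusion}
\noindent For ensembles with many labels, the conflict between information use and stability has an exact rate. With impartial models each unit of collective variance costs $\arccos(2/3)/\pi$ in instability, and the collective aggregators that pay no more than this are asymptotically Borda counts.

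Some questions remain open. We have not found the exact optimum for a fixed number of labels, and our constants are not designed to be numerically useful when $k$ is small. We prove that the coefficient in (\ref{eq:main}) is sharp only for impartial models. Finally, we count reversals over all pairs of labels, as the axiom does. Counting only those that affect the top prediction may lead to a different optimal aggregator.

\section*{Appendix}
\noindent We begin with two auxiliary lemmas. Fix a set $L$ of $\ell$ labels on which each model gives each ordering probability at least $p$. Let $e$ range over the $N=\binom\ell2$ pairs in $L$, each with a fixed orientation. Define
\[
\Psi(u)=\max_\sigma\ip{\sigma}{u}/N,\qquad u\in\R^N,
\]
where the maximum is over strict rankings of $L$. Let $[u]$ be the point of $[-1,1]$ nearest to a real number $u$.

Let $\chi_j^e$ be $x_j^e$ standardized to mean zero and variance one, so that $|\chi_j^e|\leq p^{-1/2}$. A function $t$ of $x^e$ has the orthonormal expansion $t=\sum_{S\subseteq[m]}\hat t(S)\prod_{j\in S}\chi_j^e$. Let $X_j=(X_j^e)_e$ be centered Gaussian vectors with the same covariances as $(\chi_j^e)_e$, independent of each other and of the models. Given $J\subseteq[m]$, $\eta$ and $d$, put
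\[
I_j(t)=\sum_{S\ni j,\ |S|\leq d}\hat t(S)^2,\qquad
\tilde t=\sum_{|S|\leq d}(1-\eta)^{|S|}\,\hat t(S)\prod_{j\in S\cap J}\chi_j^e\prod_{j\in S\setminus J}X_j^e.
\]
If $|t|\leq1$ then $\sum_jI_j(t)\leq d$. The first lemma follows the method of \cite{moo,mossel10}.

\begin{lemma}\label{lem:inv}
Given $\ell$, $p$ and $\varepsilon\in(0,1)$ there are $\eta\in(0,\varepsilon]$, $d\geq1$ and $\tau>0$ with the following property. Suppose that $t_e=t_e(x^e)\in[-1,1]$ and $I_j(t_e)\leq\tau$ for all $e$ and all $j\notin J$. Let $\xi_e$ be random signs which, given the models and the $X_j$, are independent with means $[\tilde t_e]$. Then
\[
\E\Psi(t)\leq\E\Psi(\xi)+\varepsilon\qquad\text{and}\qquad\E\big|\tilde t_e-[\tilde t_e]\big|\leq\varepsilon\ \text{ for all }e.
\]
\end{lemma}
\begin{proof}
Let $\Psi^*$ be the multilinear polynomial that agrees with $\Psi$ on $\{-1,1\}^N$. Convexity gives $\Psi\leq\Psi^*$ on $[-1,1]^N$, and $\E\Psi(\xi)=\E\Psi^*([\tilde t\,])$. The coefficients of $\Psi^*$, and its partial derivatives on the cube, are at most one in absolute value.

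\noindent\textbf{Step 1: smooth.} Let $T$ multiply the coefficient of $S$ by $(1-\eta)^{|S|}$. This averages over redrawing each coordinate with probability $\eta$, so $|Tt_e|\leq1$. Fix $e$. Let $\mathcal G_j$ be generated by the opinions of model $j$ on the other pairs in $L$, and let $\mathcal G$ be generated by all the $\mathcal G_j$.

There are two orderings of $L$ that differ only on $e$. If their probabilities are $p_1,p_2$, then $\E\Var(x_j^e\mid\mathcal G_j)\geq4p_1p_2/(p_1+p_2)\geq2p$. The variables $\E[\chi_j^e\mid\mathcal G_j]$ are thus independent and centered, with variance at most $1-2p$. Their products are orthogonal, so
\[
\big\|\E[t_e-Tt_e\mid\mathcal G]\big\|_2\leq\max_{s\geq0}\,\eta s(1-2p)^{s/2}\leq\eta/p.
\]
In any monomial of $\Psi^*$ the factors other than $t_e$ are $\mathcal G$-measurable and bounded by one. Replacing one factor at a time gives $|\E\Psi^*(t)-\E\Psi^*(Tt)|\leq2^NN\eta/p$. Choose $\eta$ to make this at most $\varepsilon/3$.

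\noindent\textbf{Step 2: truncate.} Let $P_e$ be the part of $Tt_e$ of degree at most $d$. Then $\|Tt_e-P_e\|_2\leq(1-\eta)^d$. Both $|Tt_e-[P_e]|$ and $|P_e-[P_e]|$ are at most $|Tt_e-P_e|$. For large $d$ we therefore have $|\E\Psi^*(Tt)-\E\Psi^*([P])|\leq\varepsilon/3$ and $\E|P_e-[P_e]|\leq\varepsilon/3$.

\noindent\textbf{Step 3: pass to Gaussians.} It remains to show that $|\E\phi(P)-\E\phi(\tilde t)|\leq\varepsilon/3$ for the Lipschitz functions $\phi(u)=\Psi^*([u])$ and $\phi(u)=|u_e-[u_e]|$. Approximate each uniformly within $\varepsilon/9$ by a function with bounded third derivatives. Replace $\chi_j$ by $X_j$ for one $j\notin J$ at a time.

The polynomials are affine in the replaced vector, and its first two moments do not change. By Taylor's theorem, one replacement costs at most a constant times $\sum_e\E|\partial_jP_e|^3$, where $\partial_jP_e$ is the coefficient of the $j$th variable at that stage. A multilinear polynomial of degree at most $d$ in independent standardized variables with bounded third absolute moments has $L^3$ norm at most a constant times its $L^2$ norm; the constant depends only on $d$ and the moment bound \cite{moo}. The total cost is thus at most a constant times
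\[
\sum_e\sum_{j\notin J}I_j(t_e)^{3/2}\leq Nd\sqrt\tau.
\]
All constants here depend only on $\ell,p,\varepsilon$, so a small $\tau$ makes the cost at most $\varepsilon/9$.
\end{proof}

For impartial models we may enlarge the probability space to carry independent uniform variables $u_{j,a}\in[0,1]$ that induce the models' rankings. For a unit vector $w$ put $H_{ab}=2\sum_jw_j(u_{j,a}-u_{j,b})$.

\begin{lemma}\label{lem:attain}
Suppose that the models are impartial, $k\to\infty$ and $\max_j|w_j|\to0$. Then $H_{ab}$ converges in law to $\mathcal N(0,2/3)$ and $\Pr(B^w_{ab}\neq\sgn H_{ab})\to0$. Moreover $\Ins_{ab}(B^w)\to\alpha$, and $V_r^{ab}(B^w)\to1$ for every fixed $r$.
\end{lemma}
\begin{proof}
The first claim is the Lindeberg central limit theorem. The variables $(R_{j,a}-R_{j,b})/k-(u_{j,a}-u_{j,b})$ are independent over $j$ and centered, with variance $O(1/k)$. This gives the second claim.

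Since $\E[2(u_{j,a}-u_{j,b})\mid x_j^{ab}]=\frac23x_j^{ab}$, two conditionally independent copies of $H_{ab}$ given $x^{ab}$ have covariance $4/9$ and correlation $2/3$. The bivariate central limit theorem and Sheppard's formula give the third claim. Finally, deleting the terms of a committee $J$ of size at most $r$ changes $H_{ab}$ by at most $2r\max_j|w_j|$. Hence, with probability tending to one uniformly in $J$, $B^w_{ab}$ equals a symmetric sign independent of $x_J^{ab}$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:noise}.}
\begin{proof}
Let $u(\sigma)\in\mathbb Z^\ell$ list the position of each label in $\sigma$ minus its position in $\sigma_0$. The Diaconis--Graham inequality \cite{dg} states that
\[
K(\sigma,\sigma')\leq\|u(\sigma)-u(\sigma')\|_1\leq2K(\sigma,\sigma').
\]
Fix $n\in\{0,\ldots,\ell-1\}$ and consider the ball $K(\sigma,\sigma_0)\leq\ell2^n$. For $0\leq s\leq n$ partition it according to the coordinatewise value of $\lfloor u(\sigma)/2^s\rfloor$. At level $n+1$ use a single cell. The partitions are nested, the cells at level $0$ are single rankings, and cells at level $s$ have $K$-diameter at most $\ell2^s$.

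At most $2^\ell\binom{\ell A+\ell}{\ell}\leq(6(A+1))^\ell$ integer vectors have $1$-norm at most $\ell A$. Since $\|\lfloor u(\sigma)/2^s\rfloor\|_1\leq3\ell2^{n-s}$, level $s\leq n$ has at most $\exp(C\ell(n-s+1))$ cells.

Choose a representative of each cell, using $\sigma_0$ at level $n+1$, and let $\sigma^{(s)}$ represent the level-$s$ cell of $\sigma$. Then
\[
\sigma-\sigma_0=\sum_{s=0}^n\big(\sigma^{(s)}-\sigma^{(s+1)}\big).
\]
The $s$th term is determined by the level-$s$ cell and has at most $\ell2^{s+1}$ nonzero entries. Apply Hoeffding's inequality and a union bound over the cells and the at most $\ell^2$ choices of $(s,n)$. For every $h\geq1$, with probability at least $1-\exp(-h)$, each such term has inner product with $D$ at most $C\ell\sqrt{h2^s(n-s+1)}$. The sum of these bounds over $s$ is at most $C\ell\sqrt{h2^n}$.

The smallest ball containing a ranking $\sigma$ has $\ell2^n\leq2(\ell+K(\sigma,\sigma_0))$. Consequently
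\[
\Xi=\max_\sigma\frac{\ip{\sigma-\sigma_0}{D}}{\sqrt{\ell(\ell+K(\sigma,\sigma_0))}}\geq0
\]
satisfies $\Pr(\Xi>C\sqrt h)\leq\exp(-h)$, and so $\E\Xi^2\leq C$. The lemma follows from the Cauchy--Schwarz inequality and $\E\ip{\sigma_0}{D}=0$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem:borell}.}
\begin{proof}
As in \cite{mn}, add one Gaussian coordinate $t$. Let $h(y,t)=1$ if $\Phi(t)\leq(1+f(y))/2$, and $h(y,t)=-1$ otherwise. Integrating out $t$ gives $f$, so the terms of the Hermite expansion of $h$ that do not involve $t$ are those of $f$.

The function $\Phi'\circ\Phi^{-1}$ is concave on $[0,1]$, vanishes at the endpoints, and equals $1/\sqrt{2\pi}$ at $1/2$. The coefficient of $t$ in $h$ therefore satisfies
\[
|\E[ht]|=2\,\E\,\Phi'\Big(\Phi^{-1}\Big(\frac{1+f}2\Big)\Big)\geq\frac{2\,\E(1-|f|)}{\sqrt{2\pi}}\geq\frac{1-\E f^2}{\sqrt{2\pi}}.
\]
Now $S_\rho$ is the sum of the squared Hermite coefficients, each weighted by $\rho$ to the power of its degree. Hence $S_\rho(h)\geq S_\rho(f)+\rho(1-\E f^2)^2/(2\pi)$.

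It remains to show that $1-S_\rho(h)\geq\beta(1-\mu^2)$, where $\mu=\E f=\E h$. We may assume that $\mu=2\Phi(t_0)-1$ with $t_0$ finite. Borell's inequality \cite{borell} says that, among sets of given Gaussian measure, a half-space is least likely to separate two $\rho$-correlated points. Write $\rho=\cos\theta$. The derivative of the bivariate normal distribution function in its correlation is its density, so the separation probability of the half-space is
\[
\frac1\pi\int_0^\theta\exp\Big(-\frac{t_0^2}{1+\cos s}\Big)\,ds.
\]
At $\theta=\pi/2$ the points are independent and this equals $(1-\mu^2)/2$. The integrand is nonincreasing, so for $\theta\leq\pi/2$ the expression is at least $(\theta/\pi)(1-\mu^2)$. Finally, $1-S_\rho(h)$ is twice the separation probability of $\{h=1\}$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
\begin{proof}
Put $\rho=1-\lambda\geq1/2$ and $\beta=2\arccos(\rho)/\pi\leq2/3$. Assume until Step 6 that $F$ has no ties. Fix a set $L$ of $\ell$ labels. In Steps 1--5, averages are over the pairs $e$ in $L$. Take $\eta,d,\tau$ from Lemma \ref{lem:inv} with $\varepsilon=1/\ell$.

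\noindent\textbf{Step 1: express the tradeoff as a quadratic form.} Let $g_e=\E[F_e\mid x^e]$, and let $J$ be the set of $j$ with $I_j(g_e)>\tau$ for some $e$. Then $|J|\leq r_0:=\lceil Nd/\tau\rceil$. Write $\Pi$ for conditional expectation given $x_J^e$. We use it for functions of $x^e$, and also for functions of $(x_J^e,y)$, where $y\in\R^{[m]\setminus J}$ is an independent standard Gaussian vector. On either space define
\[
Q(u,v)=\E[uv]-\beta\,\E[(\Pi u)(\Pi v)],\qquad Q(u)=Q(u,u)\geq\tfrac13\E u^2.
\]
We have $2\Ins_e=1-\E g_e^2$ and $V_{r_0}^e\leq1-\E(\Pi g_e)^2$. Therefore
\begin{equation}\label{eq:Q}
1-\beta-Q(g_e)\leq2\Ins_e-\beta V_{r_0}^e.
\end{equation}

\noindent\textbf{Step 2: use transitivity.} Let $t_e=(g_e-\beta\Pi g_e)/2$. These functions satisfy the hypotheses of Lemma \ref{lem:inv}, and $Q(g_e)=2\E[F_et_e]$. Since $F$ restricted to $L$ is a ranking,
\begin{equation}\label{eq:trans}
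\avg Q(g_e)\leq2\E\Psi(t)\leq2\E\Psi(\xi)+2\varepsilon=2\avg\E[\sigma_e\xi_e]+2\varepsilon,
\end{equation}
where $\sigma$ is a ranking that maximizes $\ip\sigma\xi$. Let $G_e=\tilde g_e$, regarded as a function of $(x_J^e,y)$. The operator $\Pi$ retains exactly the terms with $S\subseteq J$. Hence $\tilde t_e=(G_e-\beta\Pi G_e)/2$ and $Q(G_e)\leq Q(g_e)$.

\noindent\textbf{Step 3: separate the pair noise.} The covariance matrix of $X_j$ is a principal submatrix of the correlation matrix of model $j$, so its eigenvalues are at least $\lambda$. We may thus write $X_j=\sqrt\rho\,Z_j+\sqrt\lambda\,W_j$, where all the $Z_j,W_j$ are independent centered Gaussian vectors and $W_j$ has identity covariance. For each $e$ the vector $Z^e=(Z_j^e)_{j\notin J}$ is standard Gaussian.

Let $\mathcal Z$ be generated by the $Z_j$ and the opinions of the models in $J$. Define
\[
(Uu)(x,y)=\E\,u(x,\sqrt\rho\,y+\sqrt\lambda\,W),
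\]
where $W$ is standard Gaussian. The operator $U$ is self-adjoint and $\Pi U=\Pi$. Given $\mathcal Z$, the signs $\xi_e$ are independent, with means $(U[\tilde t_e])(x_J^e,Z^e)$. Put
\[
D_e=\xi_e-\E[\xi_e\mid\mathcal Z],\qquad f_e(x_J^e,Z^e)=\E[\sigma_e\mid x_J^e,Z^e].
\]
Since $|Uf_e|\leq1$, the second conclusion of Lemma \ref{lem:inv} gives
\begin{equation}\label{eq:signal}
\E[\sigma_e(\xi_e-D_e)]=\E\big[(Uf_e)\,[\tilde t_e]\big]\leq\E[(Uf_e)\,\tilde t_e]+\varepsilon=\tfrac12Q(Uf_e,G_e)+\varepsilon.
\end{equation}

\noindent\textbf{Step 4: bound the gain from the pair noise.} Let $\delta=\avg(1-\E f_e^2)$. Draw $\sigma'$ from the conditional law of $\sigma$ given $\mathcal Z$, conditionally independently of $\xi$. Then
\[
\Pr(\sigma_e\neq\sigma'_e)=\tfrac12\big(1-\E\big[\E[\sigma_e\mid\mathcal Z]^2\big]\big)\leq\tfrac12(1-\E f_e^2),
\]
so $\E K(\sigma,\sigma')\leq N\delta/2$. Apply Lemma \ref{lem:noise} conditionally on $(\mathcal Z,\sigma')$, with $\sigma_0=\sigma'$. By Jensen's inequality,
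\begin{equation}\label{eq:noise}
\avg\E[\sigma_eD_e]\leq C\big(1/\ell+\sqrt{\delta/\ell}\,\big).
\end{equation}

\noindent\textbf{Step 5: apply the Gaussian inequality.} Expanding $Q(Uf_e-G_e)$ and using $Q(G_e)\leq Q(g_e)$ gives
\[
2Q(Uf_e,G_e)\leq Q(Uf_e)+Q(g_e)-Q(Uf_e-G_e).
\]
Together with (\ref{eq:trans})--(\ref{eq:noise}), this yields
\[
\avg\big[Q(g_e)+Q(Uf_e-G_e)\big]\leq\avg Q(Uf_e)+C\big(1/\ell+\sqrt{\delta/\ell}\,\big).
\]
Let $\Delta_e$ be the expectation over $x_J^e$ of $\Delta(f_e(x_J^e,\cdot))$. For fixed $x_J^e$ the second moment of $Uf_e$ is $S_\rho(f_e(x_J^e,\cdot))$, so $Q(Uf_e)=1-\beta-\Delta_e$. Lemma \ref{lem:borell} and Jensen's inequality give $\avg\Delta_e\geq\delta^2/(4\pi)$. Young's inequality with exponents $4$ and $4/3$ gives
\[
C\sqrt{\delta/\ell}\leq\delta^2/(8\pi)+C'\ell^{-2/3}\leq\tfrac12\avg\Delta_e+C'\ell^{-2/3}
\]
for an absolute constant $C'$. Combining these facts with (\ref{eq:Q}), we conclude that
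\begin{equation}\label{eq:key}
0\leq\avg\big[Q(Uf_e-G_e)+\tfrac12\Delta_e\big]\leq\avg\big[2\Ins_e-\beta V_{r_0}^e\big]+C\ell^{-2/3}.
\end{equation}

\noindent\textbf{Step 6: average over $L$ and allow ties.} The quantities $\Ins_e$ and $V_{r_0}^e$ do not depend on $L$. Averaging (\ref{eq:key}) over all $L$ proves (\ref{eq:main}), with $r_0$ in place of $r$, for aggregators without ties.

For a general $F$, let $F^+$ and $F^-$ break ties by a fixed ordering of $Y$ and by its reverse. Each $F_e^\pm$ is a function of $F_e$, so $\Ins(F^\pm)\leq\Ins(F)$. Also $F_e=(F_e^++F_e^-)/2$. Taking the union of two committees and using convexity of the variance gives $V_{2r_0}(F)\leq(V_{r_0}(F^+)+V_{r_0}(F^-))/2$. Thus (\ref{eq:main}) holds with $r=2r_0$.

\noindent\textbf{Step 7: the tradeoff is sharp.} Take impartial models with $m=k\to\infty$. Fix $\lfloor k\sqrt v\rfloor$ labels and order them by their Borda totals. Place the other labels below them in a fixed order. A fraction $v+o(1)$ of the pairs receive the Borda verdict, and the rest receive a constant one. By Lemma \ref{lem:attain}, $V_s\to v$ and $\Ins\to\alpha v$. To obtain unanimity, use the Borda count on all of $Y$ whenever the models are unanimous on some pair. This event has probability at most $k^22^{-m}$, so the limits are unchanged.
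\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:borda}.}
\begin{proof}
Part 1) follows from Theorem \ref{thm:main} by fixing $\ell$ and then letting it grow. The ``if'' direction of part 2) follows from Lemma \ref{lem:attain}, because $|\Ins_e(F)-\Ins_e(B^w)|\leq2\Pr(F_e\neq B^w_e)$.

Now suppose that $\Ins(F)\to\alpha$. Since $V_0\to1$, the average probability of a tie tends to zero. Breaking ties by a fixed order changes $\Ins$ and every $V_r$ by $o(1)$ and preserves anonymity, so we assume there are none.

Let $\ell\to\infty$ so slowly that $\ell\leq k$ and $V_{r_0}\to1$, where $r_0$ is defined as above with $p=1/\ell!$. Choose $L$ uniformly at random and use the objects of the preceding proof, with $\rho=2/3$ and $\beta=2\alpha$. Labels and pairs below are chosen uniformly from $L$, and convergence in probability includes these choices. Averaging (\ref{eq:key}) shows that
\begin{equation}\label{eq:tight}
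\|Uf_e-G_e\|_2\to0\quad\text{and}\quad\Delta_e\to0\quad\text{in probability.}
\end{equation}

\noindent\textbf{Step 1: each pair uses a half-space.} We use the following theorem of Mossel and Neeman \cite[Corollary 1.9 in the arXiv version]{mn}, stated here for $[-1,1]$-valued functions. Fix $\rho\in(0,1)$. If $\E f=0$ and $S_\rho(f)\geq\frac2\pi\arcsin\rho-\epsilon$, then $f$ is within $o(1)$ in $L^1$ of the $\pm1$ indicator of a half-space as $\epsilon\to0$, uniformly in the dimension. The same holds if only $\E f\to0$, as we may replace $f$ by $(f-\E f)/(1+|\E f|)$. The half-space has measure $1/2+o(1)$, so its boundary may be moved to pass through the origin.

We have $\E(\Pi G_e)^2\leq\E(\Pi g_e)^2\leq1-V_{r_0}^e$, which tends to zero in probability. By (\ref{eq:tight}), $\Pi f_e=\Pi Uf_e\to0$, and then $S_\rho(f_e(x_J^e,\cdot))\to1-\beta=\frac2\pi\arcsin\rho$, both in probability. In particular $J\neq[m]$ with probability tending to one. Hence there are unit vectors $\omega_e\in\R^{[m]\setminus J}$, depending on $L$, $e$ and $x_J^e$, for which $f_e-\sgn\ip{\omega_e}{y}\to0$ in mean. By the definition of $f_e$,
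\[
\Pr\big(\sigma_e\neq\sgn\ip{\omega_e}{Z^e}\big)\to0.
\]
With the conventions $Z^{ba}=-Z^{ab}$ and $\omega_{ba}=\omega_{ab}$, this holds for both orientations.

\noindent\textbf{Step 2: the half-spaces share their weights.} Every ranking satisfies $\sigma_{ab}\sigma_{ac}+\sigma_{ba}\sigma_{bc}+\sigma_{ca}\sigma_{cb}=1$. Thus $\E[\sigma_{ab}\sigma_{ac}]=1/3$ for random distinct $a,b,c$. The variables $Z_j^{ab}$ and $Z_j^{ac}$ have correlation $1/2$. Conditioning on $L$, the labels and the opinions of $J$, and applying Sheppard's formula, gives
\[
\E\,\frac2\pi\arcsin\frac{\ip{\omega_{ab}}{\omega_{ac}}}{2}\to\frac13.
\]
The integrand increases strictly with the inner product and equals $1/3$ when the inner product is one. Therefore $|\omega_{ab}-\omega_{ac}|\to0$ in probability. Using this twice shows that $|\omega_e-\omega_{e'}|\to0$ in probability for random disjoint pairs $e,e'$.

Let $\bar\omega_e$ be the average of $\omega_e$ over $x_J^e$. Opinions on disjoint pairs are independent, so $\E\ip{\bar\omega_e}{\bar\omega_{e'}}=\E\ip{\omega_e}{\omega_{e'}}\to1$. It follows that $|\bar\omega_e|\to1$ and $|\bar\omega_e-\bar\omega_{e'}|\to0$ in probability.

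\noindent\textbf{Step 3: read the weights from $F$.} Let $v_e=(\E[F_ex_j^e])_{j\leq m}$. This vector has norm at most one and does not depend on $L$. Its coordinates in $J$ have squared norm at most $\E(\Pi g_e)^2$, which tends to zero. Its other coordinates form the vector $(1-\eta)^{-1}\E[G_ey]$, where $\eta\leq1/\ell\to0$. Put $\gamma=\sqrt{2\rho/\pi}$. By (\ref{eq:tight}), Step 1, and Bessel's inequality $|\E[uy]|\leq\|u\|_2$,
\[
\E[G_ey]=\E[(Uf_e)y]+o(1)=\sqrt\rho\,\E[f_ey]+o(1)=\gamma\bar\omega_e+o(1),
\]
where the errors tend to zero in norm, in probability.

So $|v_e|\to\gamma$ and $|v_e-v_{e'}|\to0$ in probability for uniformly random disjoint pairs in $Y$. Two independent pairs are disjoint with probability tending to one. We can therefore fix a pair $e_0$ such that $w=v_{e_0}/|v_{e_0}|$ satisfies
\begin{equation}\label{eq:w}
\avg|v_e-\gamma w|\to0,
\end{equation}
where averages are now over all pairs in $Y$. Since $\max_jv_{e,j}^2\leq1-V_1^e$, this implies $\max_j|w_j|\to0$. If $F$ is anonymous, then $v_{e_0}$ has equal coordinates, and $w=\pm m^{-1/2}(1,\ldots,1)$.

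\noindent\textbf{Step 4: identify the aggregator.} By (\ref{eq:w}), $\avg\E[F_e\ip{w}{x^e}]\to\gamma$. Write $\ip w{x^e}=H_e+A_e$, with $H_e$ as in Lemma \ref{lem:attain}. The variable $x_j^{ab}-2(u_{j,a}-u_{j,b})$ has variance $1/3$, and has mean zero given either one of $u_{j,a},u_{j,b}$. The $A_e$ are therefore uncorrelated, and any fixed number of them converge jointly to independent $\mathcal N(0,1/3)$ variables.

Fix $n$ and average over sets of $n$ labels, on each of which $F$ is one of $n!$ rankings. The $A_e$ are bounded in $L^2$, so the expected maximum over these rankings converges to its Gaussian value. The usual bound on a maximum of Gaussians gives
\[
\limsup\ \avg\E[F_eA_e]\leq\sqrt{\frac{2\log n!}{3\binom n2}}.
\]
Letting $n\to\infty$, we obtain $\liminf\avg\E[F_eH_e]\geq\gamma$. But $\E|H_e|\to\gamma$, so
\[
2\avg\E\big[|H_e|\,\mathbf 1\{F_e\neq\sgn H_e\}\big]=\avg\E\big[|H_e|-F_eH_e\big]\to0.
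\]
The limiting law of $H_e$ has no atom at zero. Hence $\avg\Pr(F_e\neq\sgn H_e)\to0$, and Lemma \ref{lem:attain} completes the proof of parts 2) and 3).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:rate}.}
\begin{proof}
A symmetric aggregator has $V_0=1$, so the lower bound follows from (\ref{eq:anon}) and Theorem \ref{thm:main} with $\ell=k$. For each $k$ the Borda count with random tie-breaking has limiting instability strictly below $\alpha$, by Table \ref{tab:rates}. It therefore suffices to treat the damped Kemeny aggregator $F$ for large $k$.

This aggregator is symmetric. If all models prefer $a$ to $b$, then $M^{ab}>0$ and $M^{ac}\geq M^{bc}$ for every other label $c$. Exchanging $a$ and $b$ then strictly improves any ranking that has $b$ above $a$. So $F$ is unanimous.

\noindent\textbf{Step 1: reduce to a Gaussian maximum.} Take $L=Y$ and let $X$ be as in (\ref{eq:gauss}). The correlation of $X^{ab}$ with $\zeta_a-\zeta_b$ is $\sqrt{2/3}$, so $\psi(X^{ab})=\E[\sgn(\zeta_a-\zeta_b)\mid X^{ab}]$. By Sheppard's formula,
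\[
\E\psi(X^{ab})^2=\E[\sgn(\zeta_a-\zeta_b)\,\psi(X^{ab})]=1-2\alpha.
\]
With $g_e=\E[F_e\mid x^e]$ we have $\E g_e^2\geq2\E[F_e\psi(M^e)]-\E\psi(M^e)^2$. By the definition of $F$, $\avg F_e\psi(M^e)=\Psi(\psi(M))$. The central limit theorem now gives
\[
\limsup_{m\to\infty}\Ins(F)\leq\alpha-\big(\E\Psi(\psi(X))-(1-2\alpha)\big).
\]
Ranking the labels by $\zeta$ achieves $\E\avg\sigma_e\psi(X^e)=1-2\alpha$. It suffices to find a ranking that does better by $c_0k^{-2/3}$.

\noindent\textbf{Step 2: rearrange nearly tied labels.} Write $\psi(X^{ab})=\bar\psi(\zeta_a-\zeta_b)+D_{ab}$, where $\bar\psi(t)=\E\psi((t+W^{ab})/\sqrt3)$. The function $\bar\psi$ is odd and $1$-Lipschitz. Given $\zeta$, the $D_{ab}$ with $a<b$ are independent, centered and bounded by two. When $|\zeta_a-\zeta_b|\leq1$ their variance is at least a positive absolute constant.

Split $Y$ into two fixed parts of size at least $k/3$, and split $[0,1]$ into $q\leq k$ equal intervals. For one interval, let $Y_1$ and $Y_2$ be the labels of the two parts whose $\zeta$ lies in it. These labels are consecutive in the ranking by $\zeta$. Reorder them as follows: first the $a\in Y_1$ with $\sum_{b\in Y_2}D_{ab}>0$, then $Y_2$, then the rest of $Y_1$. Keep the order by $\zeta$ within each group. Do this for every interval.

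\noindent\textbf{Step 3: compare the loss with the gain.} Two labels share an interval with probability at most $1/q$, and reversing them loses at most $2/q$ in their $\bar\psi$ term. The expected average loss is thus at most $2/q^2$.

Unless a pair joins $Y_1$ to $Y_2$ within one interval, its orientation is independent of its own $D_{ab}$ given $\zeta$. Its $D$ term then has mean zero. The remaining pairs contribute $\sum_{a\in Y_1}|\sum_{b\in Y_2}D_{ab}|$ for each interval. H\"older's inequality gives $\E|T|\geq(\E T^2)^{3/2}/(\E T^4)^{1/2}$ for any nonzero bounded $T$. Given $\zeta$, the expected contribution is therefore at least a constant times $|Y_1|\sqrt{|Y_2|}$.

The sizes $|Y_1|$ and $|Y_2|$ are independent binomials with means of order $k/q\geq1$. The same inequality with $T=\sqrt{|Y_2|}$ shows that $\E[|Y_1|\sqrt{|Y_2|}]$ is at least a constant times $(k/q)^{3/2}$. Summing over the $q$ intervals and dividing by $\binom k2$, we find
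\[
\E\Psi(\psi(X))-(1-2\alpha)\geq\frac{c_1}{\sqrt{kq}}-\frac2{q^2}
\]
for an absolute constant $c_1>0$. Take $q=\lceil(4/c_1)^{2/3}k^{1/3}\rceil$, which is at most $k$ for large $k$. The loss is then at most half the gain, and the right side is at least $c_0k^{-2/3}$.
\end{proof}

\end{document}
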